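\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE \bf
Twice Around a Closed Walk: A Short Proof of Controllability
to Positive Distributions for Markov Chains on Strongly Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the forward equation of a continuous time Markov chain on a
finite, strongly connected directed graph. The controls are the
transition rates, which are nonnegative and have no prescribed upper
bound. Elamvazhuthi, Deshmukh, Kawski, and Berman proved that any
strictly positive distribution can be steered to any other in
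arbitrarily short time. We prove their theorem with a single rule: go
twice around a closed walk that visits every vertex, and at each step
pass on whatever the current vertex holds above its target. The
verification uses only a scalar linear differential equation and
conservation of mass. The control is piecewise constant and uses one
edge at a time, as in the original proof. On $M\geq 2$ vertices it has
at most $2M(M-1)$ pieces, whatever the endpoints, and only the target
needs to be strictly positive.
\end{abstract}

\section{INTRODUCTION}

A large swarm of identical robots can be divided among tasks by letting
each robot change tasks at random, at rates set by the designer
\cite{berman}. Each robot then follows a continuous time Markov chain
(CTMC) on the graph of permitted changes, and the population fractions
are modeled by its Kolmogorov forward equation. A basic question is
which allocations this equation can reach. Rates cannot be negative, so
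a transfer along an edge cannot be undone by reversing the input.

Elamvazhuthi, Deshmukh, Kawski, and Berman \cite[Theorem IV.3]{partI}
showed that, on a strongly connected graph, any two strictly positive
distributions can be joined in any positive time. Two arguments for
this theorem are known to us. The one in \cite{partI}, also given in
\cite{bilinear}, first proves local controllability, by carrying a
small mass around a closed walk and varying the amount transferred on
each edge. It then joins many local motions along a line segment. The
other, and the shorter, is sketched by Biswal, Elamvazhuthi, and Berman
\cite[Remark IV.3]{partII}. They observe that, in the interior of the
simplex, every tangent vector is a nonnegative combination of the
control vector fields, so that a chosen path can be tracked. When all
transitions are permitted, minimum-time controls under bounds on the
exit rates are given explicitly in \cite{reachable}.

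In this paper, we give a proof in which nothing is computed in advance
from the pair of endpoints. We fix a closed walk through all the
vertices, and each vertex in turn hands its surplus to the next. After
one lap, all remaining surplus lies at the current vertex. During a
second lap, that surplus fills every deficit exactly. There is no local
result to globalize, no reference path, and no decomposition of a
velocity into edge flows. The proof retains the piecewise constant,
single-edge controls of \cite{partI}, which the tracking argument does
not supply.

The ingredients have precedents. Activating the edges of a closed walk
one at a time is taken from \cite{partI}. Keeping mass up to the target
and moving the rest is the idea of the classical filling rule for
Markov chains; see \cite{lovaszwinkler}. Moving only the surplus is
also used for asymptotic stabilization of swarms in \cite{local}, and
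exit rates of the logarithmic form used below appear in
\cite[Theorem 8]{reachable}. Making a preliminary lap is a familiar
device, for instance in the puzzle of fuel stations on a circular track
\cite{lovasz}. Our contribution is the observation that the surplus
rule, applied along a closed walk, terminates exactly within two laps
and thereby proves the controllability theorem. The proof uses no
result from these works.

\section{NOTATION}

Throughout, $\mathcal{G}=(\mathcal{V},\mathcal{E})$ is a directed graph
without loops on $\mathcal{V}=\{1,\dots,M\}$. We take $M\geq2$, since
there is nothing to control when $M=1$. A {\it walk} of length $s$ is a
sequence of vertices $v_0,\dots,v_s$, with repetitions allowed, such
that $(v_k,v_{k+1})\in\mathcal{E}$ for $0\leq k<s$. It is {\it closed}
if $v_s=v_0$. The graph is {\it strongly connected} if a walk leads from
each vertex to each other vertex.

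We write $\mathcal{P}(\mathcal{V})$ for the set of vectors in
$\mathbb{R}^M$ whose coordinates are nonnegative and sum to $1$. Its
relative interior ${\rm int}(\mathcal{P}(\mathcal{V}))$ consists of
those with all coordinates positive. We set
$\|\mathbf{x}\|_1=\sum_v|x_v|$.

\section{PROBLEM FORMULATION}

Each edge $e=(i,j)$ carries a rate $u_e(t)\geq0$ at which agents jump
from $i$ to $j$. The distribution of the agents obeys
\begin{equation}
\label{eq:sys}
\dot{\mathbf{x}}(t)=\sum_{e\in\mathcal{E}}u_e(t)\mathbf{B}_e\mathbf{x}(t),
\qquad \mathbf{x}(0)=\mathbf{x}^0\in\mathcal{P}(\mathcal{V}),
\end{equation}
where $\mathbf{B}_{(i,j)}\mathbf{x}$ has $-x_i$ in position $i$, $x_i$
in position $j$, and zeros elsewhere. These entries sum to zero, so the
total mass $\sum_vx_v(t)$ stays equal to $1$. A control is {\it
admissible} on $[0,T]$ if its rates are nonnegative and integrable.

\begin{definition}
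System \eqref{eq:sys} is {\bf small-time globally controllable} from
$\mathbf{x}^0$ if, for every $T>0$ and every
$\mathbf{y}\in{\rm int}(\mathcal{P}(\mathcal{V}))$, some admissible
control gives $\mathbf{x}(T)=\mathbf{y}$. It is {\bf small-time locally
controllable (STLC)} from $\mathbf{x}^0$ if, for every $T>0$, the states
reachable by time $T$ include a neighborhood of $\mathbf{x}^0$ in
$\mathcal{P}(\mathcal{V})$.
\end{definition}

These are the properties proved in \cite{partI} for interior
$\mathbf{x}^0$. The restriction to interior targets is necessary
(Remark \ref{rem:sharp}). To recover the full content of the proof in
\cite{partI}, we also require the same class of controls.

\begin{problem}
\label{prob}
Given $T>0$, $\mathbf{x}^0\in\mathcal{P}(\mathcal{V})$, and
$\mathbf{y}\in{\rm int}(\mathcal{P}(\mathcal{V}))$, find piecewise
constant nonnegative rates, at most one of them nonzero at any time,
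for which $\mathbf{x}(T)=\mathbf{y}$.
\end{problem}

\section{ANALYSIS}

\subsection{Controllability}

\begin{theorem}
\label{thm:main}
If $\mathcal{G}$ is strongly connected, then Problem \ref{prob} always
has a solution with at most $2M(M-1)$ pieces. In particular, system
\eqref{eq:sys} is small-time globally controllable from every point of
$\mathcal{P}(\mathcal{V})$.
\end{theorem}

\begin{proof}
Joining shortest walks from $1$ to $2$, from $2$ to $3$, \dots, and from
$M$ to $1$ gives a closed walk $v_0,\dots,v_s$ through all the vertices,
with $s\leq M(M-1)$. Repeat it periodically, and put $\tau=T/(2s)$ and
$\mathbf{x}^k=\mathbf{x}(k\tau)$. During step $k$, that is, on
$[k\tau,(k+1)\tau)$, use only the edge $(i,j)=(v_k,v_{k+1})$, at the
constant rate
\begin{equation}
\label{eq:rule}
u_{(i,j)}=\frac{1}{\tau}\log\max\left\{1,\frac{x^k_i}{y_i}\right\}\geq0.
\end{equation}
Since $\dot{x}_i=-u_{(i,j)}x_i$, this step replaces $x_i$ by
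$\min\{x_i,y_i\}$, adds the difference to $x_j$, and changes nothing
else.

Let $k\geq s$ and $v\neq v_k$. The walk last left $v$ at some step
$\ell$ with $k-s\leq\ell<k$ and has not entered $v$ since, so
\begin{equation}
\label{eq:last}
x^k_v=\min\{x^\ell_v,y_v\},\qquad v=v_\ell.
\end{equation}
Thus $x^k_v\leq y_v$ for all $v\neq v_k$. As $\mathbf{x}^k$ and
$\mathbf{y}$ have the same total mass,
\begin{equation}
\label{eq:current}
x^k_{v_k}\geq y_{v_k}\qquad\text{for all } k\geq s.
\end{equation}
Now take $k=2s$ in \eqref{eq:last}. Then $\ell\geq s$, so
\eqref{eq:current}, applied at step $\ell$, shows that the minimum is
$y_v$. Hence $\mathbf{x}(T)$ agrees with $\mathbf{y}$ at every vertex
other than $v_{2s}$, and by conservation of mass at $v_{2s}$ as well.
\end{proof}

The set ${\rm int}(\mathcal{P}(\mathcal{V}))$ is open in
$\mathcal{P}(\mathcal{V})$, so STLC from interior points
\cite[Proposition IV.2]{partI} follows at once. Initial points on the
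boundary, for which reachability is also asserted in \cite{partII},
needed no separate treatment.

\begin{remark}
The construction in \cite{partI} reserves a mass small enough to keep
all transfers feasible, marks the last visit to each vertex, and tracks
partial sums of the desired displacement. It is repeated
$\lceil\|\mathbf{y}-\mathbf{x}^0\|_1/\rho\rceil$ times, where $2\rho$ is
the smallest coordinate of the two endpoints. This number of laps is
unbounded near the boundary, whereas \eqref{eq:rule} uses two.

The tracking argument of \cite{partII}, written out for a line segment,
first constructs nonnegative edge flows whose net effect is
$\mathbf{y}-\mathbf{x}^0$. It then divides each flow by the density at
its source along the segment. That argument is brief too, and it
extends to other smooth interior paths, which we do not consider.
However, its rates generally vary continuously and act on several edges
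together, so a further argument is needed to solve Problem \ref{prob}.
Rule \eqref{eq:rule} dispenses with both the construction of the flows
and this further argument.
\end{remark}

\begin{remark}
\label{rem:sharp}
As noted in \cite{partI}, neither strong connectivity nor positivity of
the target can be dropped. If $\mathcal{G}$ is not strongly connected,
then the vertices reachable from some vertex form a nonempty proper
subset with no outgoing edge, and the mass of this subset cannot
decrease. On any graph, $\dot{x}_v\geq-(\sum_eu_e)x_v$ gives
$x_v(T)\geq x^0_v\exp(-\int_0^T\sum_eu_e\,dt)$. So no admissible control
leads from the interior to the boundary in finite time.
\end{remark}

\subsection{Stabilization}

Formula \eqref{eq:rule} can be read as a sampled feedback law. The rate
on an edge depends only on a shared periodic schedule and on the
sampled and target densities at the source of that edge.

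\begin{corollary}
\label{cor:stab}
Let $\mathcal{G}$ be strongly connected, let $T>0$ and
$\mathbf{y}\in{\rm int}(\mathcal{P}(\mathcal{V}))$, and apply
\eqref{eq:rule} at every step $k\geq0$. For every
$\mathbf{x}^0\in\mathcal{P}(\mathcal{V})$, the error
$\|\mathbf{x}(t)-\mathbf{y}\|_1$ is nonincreasing, the error and all
rates vanish for $t\geq T$, and
\begin{equation}
\label{eq:bound}
u_e(t)\leq\frac{2s}{T}
\log\left(1+\frac{\|\mathbf{x}^0-\mathbf{y}\|_1}{\min_vy_v}\right)
\end{equation}
for all $e\in\mathcal{E}$ and $t\geq0$.
\end{corollary}

\begin{proof}
Mass moves from $i$ to $j$ only while $x_i\geq y_i$. So $|x_i-y_i|$
falls by the amount moved, and $|x_j-y_j|$ rises by at most that amount.
This proves monotonicity. Hence
$x^k_i\leq y_i+\|\mathbf{x}^0-\mathbf{y}\|_1$, which gives
\eqref{eq:bound}. Finally, $\mathbf{x}(T)=\mathbf{y}$ by the proof of
Theorem \ref{thm:main}, and \eqref{eq:rule} is zero at $\mathbf{y}$.
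\end{proof}

For interior $\mathbf{x}^0$, the bound \eqref{eq:bound} tends to zero as
$\mathbf{y}\to\mathbf{x}^0$. On a strongly connected graph, STLC from
interior points therefore holds under any positive upper bound on the
rates. Because it uses a clock, our law is not a time-invariant
feedback of the kind sought in \cite{partI}. Such feedbacks, with
asymptotic convergence on strongly connected graphs, are constructed in
\cite{disconnected}.

\section{NUMERICAL EXAMPLE}

Take the directed cycle $1\to2\to3\to4\to1$ and $T=8$, so that $\tau=1$.
Let $\mathbf{x}^0=(0.4,0.1,0.1,0.4)$ and $\mathbf{y}=(0.1,0.2,0.6,0.1)$.
Rule \eqref{eq:rule} gives the following exact values.

\begin{center}
\begin{tabular}{cccc}
\hline
$k$ & edge & rate & $\mathbf{x}^{k+1}$\\
\hline
0 & $(1,2)$ & $\log 4$   & $(0.1,\,0.4,\,0.1,\,0.4)$\\
1 & $(2,3)$ & $\log 2$   & $(0.1,\,0.2,\,0.3,\,0.4)$\\
2 & $(3,4)$ & $0$        & $(0.1,\,0.2,\,0.3,\,0.4)$\\
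3 & $(4,1)$ & $\log 4$   & $(0.4,\,0.2,\,0.3,\,0.1)$\\
\hline
4 & $(1,2)$ & $\log 4$   & $(0.1,\,0.5,\,0.3,\,0.1)$\\
5 & $(2,3)$ & $\log 2.5$ & $(0.1,\,0.2,\,0.6,\,0.1)$\\
6 & $(3,4)$ & $0$        & $\mathbf{y}$\\
7 & $(4,1)$ & $0$        & $\mathbf{y}$\\
\hline
\end{tabular}
\end{center}

The first lap ends with a surplus of $0.3$ at vertex $1$ and an equal
deficit at vertex $3$. Thus one lap of the rule is not enough in
general.

\section{CONCLUSION}

On a finite strongly connected graph, passing the surplus twice around
a closed walk through all the vertices steers the forward equation of a
CTMC from any distribution to any strictly positive one in a prescribed
time. This proves the global controllability theorem of \cite{partI}
directly, with the same class of controls, and gives the local result
as a consequence. These statements concern the mean-field model. We
have not analyzed the error of the rule for a finite population, or
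tried to minimize the rates or the number of pieces.

\end{document}
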